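# Generating Random Permutations with Exact Marginals in $O(n\log^2 n)$ Expected Time

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Every doubly stochastic matrix is an average of permutation matrices [3], and there is a familiar way to pick one of them so that the average comes out right. Find a cycle of fractional entries. Alternately raise and lower them by a random amount of mean zero, chosen so that some entry becomes integral, and repeat [6]. This method reads every nonzero entry and must know each one exactly.

Wilson [19] showed that random spanning trees can be generated without knowing the matrix at all. It is enough to draw samples from its rows and erase loops. This paper does the same for permutations with prescribed marginals. The algorithm has the following properties:

- It uses only samples from the rows, and its marginals are exactly right for every doubly stochastic matrix, including those with zero entries.
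- Its expected running time is $O(n\log^2 n)$, with no dependence on a hitting time, a mixing time, or the smallest entry. This is within a factor $O(\log n)$ of optimal. For a dense matrix it is far less than the time needed to read the entries.
- It rounds a fractional bipartite perfect matching or unit-capacity flow, given only a coin for each of the $m$ edges, by flipping each coin $O(\log^2 m)$ times on average. For $n\times n$ matchings this is $O(n^2\log^2 n)$ flips. The best earlier bound that we know of is $O(n^8\delta_*^{-2}\log(n/\delta_*))$, where $\delta_*$ depends on the instance [16].

Let $P$ be an unknown $n\times n$ doubly stochastic matrix, with $n\ge2$. A call to `RandomSuccessor`$(u)$ returns column $v$ with probability $P(u,v)$, independently of everything before it. We identify a permutation $\sigma$ with the matrix that has ones in positions $(u,\sigma(u))$. The goal is a random permutation with $E\sigma=P$, that is,

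$$\Pr[\sigma(u)=v]=P(u,v)\qquad\text{for all }u,v.$$

Only these marginals are prescribed. In the language of Markov chains, one particle sits at each state, each takes a step with the correct law, and no two collide.

As in [19], `Chance`$(p)$ is true with a known probability $p$. We charge unit time for this, for `RandomSuccessor`, for a uniform random integer, and for an arithmetic operation. We write $H=1+\frac12+\dots+\frac1n$.

**Theorem 1** *For every doubly stochastic $P$,* `RandomPermutation` *(Figure 3) halts with probability 1 and returns a permutation $\sigma$ with $E\sigma=P$. For each row $u$, the expected number of calls to* `RandomSuccessor`$(u)$ *is at most $(8+o(1))\ln^2 n$, uniformly in $P$. The expected running time is $O(n\log^2 n)$.*

The algorithm has three parts. The first finds a permutation whose marginals may be wrong. The second shrinks the error geometrically. The third cancels the error that remains.

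The first part is the matching algorithm of Goel, Kapralov, and Khanna [7] (Figure 1). Let $M$ be a partial matching that leaves $k\ge1$ rows and $k$ columns free. Define a directed multigraph $G_M$ whose vertices are the matched rows and one extra vertex $*$. Each positive entry of $P$ gives an edge labeled $(u,v)$, of weight $P(u,v)$. Its tail is $u$, or $*$ if $u$ is free. Its head is the row matched to $v$, or $*$ if $v$ is free.

The graph $G_M$ is Eulerian: the weighted indegree and outdegree are both $k$ at $*$ and both 1 elsewhere. Its random walk leaves a matched row $u$ by calling `RandomSuccessor`$(u)$, and leaves $*$ by making this call at a uniformly random free row. A simple cycle $\gamma$ through $*$ is an augmenting path. Giving column $v$ to row $u$ for each edge $(u,v)$ of $\gamma$ produces a matching $M\oplus\gamma$ with one more edge.

```
RoughPermutation
    M ← empty matching
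    repeat n times: M ← Augment(M)
    return M

Augment(M)
    u ← uniformly random free row
    v ← RandomSuccessor(u)
    return M ⊕ Cycle(M, (u,v))

Cycle(M, e)
    walk on G_M from the head of e until at the tail of e,
        erasing loops as they form
    return e followed by the loop-erased walk
```

Figure 1: Finding a first permutation. If $e$ is a self-loop, `Cycle` returns $e$.

Let $Q$ be the mean of the output of `RoughPermutation`. This is an unknown doubly stochastic matrix, and nothing forces it to equal $P$.

The second part is a random move on permutations whose mean drifts in a straight line toward a target. Let `Successor` sample the rows of a doubly stochastic matrix $R$, and let $\sigma$ be the current permutation. Consider the walk on rows that moves from $u$ to $\sigma^{-1}(\texttt{Successor}(u))$. Its transition matrix $A(u,u')=R(u,\sigma(u'))$ is doubly stochastic. We would like to shift $\sigma$ along a cycle of this walk, but the walk can take $n$ steps on average to return to its start. To avoid that cost we erase loops in an order set by random ranks.

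Give the rows distinct ranks $1,\dots,n$, and let $V_k$ be the set of rows of rank at most $k$. A *passage of level $k$* is a walk with at least one step that begins and ends in $V_k$ and has no interior vertex in $V_k$. It is *closed* if its two ends coincide, and *open* otherwise.

Suppose that $\alpha$ is a self-avoiding path from $a$ to $w\ne a$, and $\beta$ is a self-avoiding path from $w$ to $b\neq w$. We allow $a=b$. Let $x$ be the first vertex of $\alpha$ after $a$ that lies on $\beta$.

- `Join`$(\alpha,\beta)$ follows $\alpha$ from $a$ to $x$, and then $\beta$ from $x$ to $b$.
- `Cut`$(\alpha,\beta)$ is the remainder, the closed walk that follows $\alpha$ from $x$ to $w$ and then $\beta$ back to $x$. It has no steps if $x=w$, and it leaves each vertex at most twice.

```
Refresh(σ, Successor)
    rank the rows uniformly at random
    a ← uniformly random row;  k ← rank of a
    α ← walk from a until it is in V_k again
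    w ← last vertex of α
    if w = a then
        C ← Erase(α)
    else
        repeat β ← walk from w until it is in V_k again
        until β is open
        C ← Cut(Erase(α), Erase(β))
    add self-loops to C until every row has in- and outdegree 2
    split the result into two permutations
    θ ← one of the two, chosen by a fair coin
    return the permutation u ↦ σ(θ(u))

Erase(ω)
    if ω has only one step then return ω
    w ← interior vertex of ω with the smallest rank
    α ← ω up to its first visit to w
    β ← ω from its last visit to w
    return Join(Erase(α), Erase(β))
```

Figure 2: One move toward the matrix sampled by `Successor`.

**Theorem 2** *For every permutation $\sigma$ and every doubly stochastic $R$,* `Refresh` *returns a permutation with mean*

$$\Bigl(1-\frac1{2n}\Bigr)\sigma+\frac1{2n}R .$$

*For each row $u$ it calls* `Successor`$(u)$ *at most $2H/n$ times on average. If $\sigma$ and $\sigma^{-1}$ are updated in place, then after a one-time $O(n)$ setup its other work takes $O(\log n)$ expected time.*

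Now put

$$t=\lceil 4n\ln n\rceil,\qquad \varepsilon=\Bigl(1-\frac1{2n}\Bigr)^t\le n^{-2}.$$

Applying `Refresh` $t$ times to a rough permutation gives mean $\varepsilon Q+(1-\varepsilon)R$. Aiming at $R=P$ would leave a small error, so we aim at

$$R=\frac{P-\varepsilon Q}{1-\varepsilon}. \tag{1}$$

Neither $P$ nor $Q$ is known, but the third part of the algorithm samples the rows of $R$ anyway. It draws an entry from $P$ and occasionally audits it. An audit plants the entry in a fresh run of `RoughPermutation`, and the entry is rejected if it survives to the end of that run.

```
RandomPermutation
    σ ← RoughPermutation
    repeat t times: σ ← Refresh(σ, CorrectedSuccessor)
    return σ

CorrectedSuccessor(u)
    loop
        v ← RandomSuccessor(u)
        if not Chance(εH) then return v
        if not Audit(u,v) then return v

Audit(u,v)
    choose k in {1,...,n} with probability 1/(kH)
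    M ← empty matching
    repeat n−k times: M ← Augment(M)
    γ ← Cycle(M, (u,v))
    if γ does not pass through * then return false
    M ← M ⊕ γ
    repeat k−1 times: M ← Augment(M)
    return true iff none of these last k−1 cycles had an edge of row u
```

Figure 3: The exact algorithm. All walks inside `Audit` use `RandomSuccessor`.

**Theorem 3** *The matrix $R$ in (1) is doubly stochastic, and* `CorrectedSuccessor`$(u)$ *returns $v$ with probability $R(u,v)$. Its expected number of calls to* `RandomSuccessor`$(x)$ *is at most*

$$\frac{\mathbf 1_{x=u}+\varepsilon H(H+1)}{1-\varepsilon}.$$

At most one logarithm can be removed from Theorem 1.

**Theorem 4** *Let $n\ge3$. Suppose that an algorithm sees $P$ only through* `RandomSuccessor`*, and returns a permutation with mean $P$ for every doubly stochastic $P$. Then it makes at least $nH$ calls on average when all entries are $1/n$. If instead it sees $P$ only by flipping coins of biases $P(u,v)$, then on that matrix it makes at least $n^2$ flips on average.*

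Several other rounding problems reduce to ours. The input in (a) is fully known, and the gain there is that for large $d$ most of it is never read.

**Theorem 5**

*(a) Given adjacency arrays for a simple $d$-regular bipartite graph with $n\ge2$ vertices on each side, one can generate in $O(n\log^2n)$ expected time a perfect matching that contains each edge with probability exactly $1/d$.*

*(b) Consider a directed multigraph with $m\ge2$ edges and no self-loops or isolated vertices. Each edge $e$ carries a coin of unknown bias $x_e\in[0,1]$, and the net outflow of $x$ at each vertex is a known integer. One can generate $f\in\{0,1\}^m$ with the same net outflows and with $Ef=x$. Each coin is flipped $O(\log^2m)$ times on average, and the expected time is $O(m\log^2m)$.*

*(c) Consider a bipartite graph with $m\ge2$ edges, carrying coins whose unknown biases $x_e$ sum to at most $1-\eta$ at each vertex, where $\eta>0$ is known. One can generate a matching that contains each edge $e$ with probability exactly $x_e$, flipping each coin $O(\eta^{-1}\log^2m)$ times on average.*

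Part (b) covers bipartite perfect matchings, circulations, and unit-capacity flows of a given integer value. All the theorems are proved in §3.

## 2. Relation to Previous Work

The problem has been studied separately for known and for unknown matrices. We review both lines of work and then credit the techniques that we borrow.

### 2.1. Matchings from a known matrix

Birkhoff's decomposition [3] and the dependent rounding of Gandhi, Khuller, Parthasarathy, and Srinivasan [6] give exact marginals after examining the whole input. In a regular bipartite graph one can also color the edges by the method of Cole, Ost, and Schirra [5] and return a random color class.

Goel, Kapralov, and Khanna [7] found that loop-erased walks produce some perfect matching in $O(n\log n)$ expected time, whatever the degree. Their algorithm makes no promise about marginals. Theorem 5(a) obtains exact marginals for one more logarithmic factor.

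| Matching algorithm | Expected running time | Edge probabilities |
|---|---|---|
| Edge coloring [5] | $O(nd\log d)$ | exactly $1/d$ |
| Goel, Kapralov, Khanna [7] | $O(n\log n)$ | no guarantee |
| This paper | $O(n\log^2n)$ | exactly $1/d$ |

Table 1: Perfect matchings in a $d$-regular bipartite graph, $d\ge2$.

Sampling $\sigma$ with probability proportional to $\prod_uP(u,\sigma(u))$ is a different problem, tied to the permanent [10]. That distribution need not have mean $P$, and we do not sample from it.

### 2.2. Exact sampling with unknown probabilities

Asmussen, Glynn, and Thorisson [1] showed that the stationary distribution of an unknown finite Markov chain can be sampled exactly. Wilson [19] and Propp and Wilson [18] did this, and generated random spanning trees, within a constant times the mean hitting time. Our input model is theirs.

A procedure that turns coins of unknown bias into an exact sample is called a Bernoulli factory, after Keane and O'Brien [12]. Niazadeh, Paes Leme, and Schneider [14] posed the problem of rounding a point of a polytope from such coins. They characterized the polytopes for which this is possible and gave a factory for matchings, which they later extended to flows [15]. These constructions assume that all biases lie strictly between 0 and 1. Paes Leme and Schneider [17] showed that there are factories which also halt on the boundary.

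Paes Leme and Niazadeh [16] recently obtained the polynomial bound in Table 2, and pointed out the exponential cost of the original factory. Their method also applies to polytopes that ours does not treat.

| Factory | Expected number of flips |
|---|---|
| Niazadeh, Paes Leme, Schneider [14] | at least $n^{2n-1}$ on the uniform matrix [16] |
| Paes Leme, Niazadeh [16] | $O(n^8\delta_*^{-2}\log(n/\delta_*))$ |
| This paper | $O(n^2\log^2n)$ on every matrix |
| Any factory valid on every matrix | at least $n^2$ on the uniform matrix |

Table 2: Rounding an $n\times n$ doubly stochastic matrix given a coin for each entry. See [16] for the instance parameter $\delta_*$.

### 2.3. Sources of the techniques

`RoughPermutation` and its running time are from [7]. Lemma 6 is a form of Kac's return time formula. The cycle weights in Lemma 8 are those of the classical cycle representation of a Markov chain [11]. We derive their symmetry from Wilson's theorem and the fact that tree weights in an Eulerian graph do not depend on the root. That fact is also central to [14] and [15].

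Removing the states of a chain one at a time is the state reduction of Grassmann, Taksar, and Heyman [8], and Kyng and Sachdeva [13] used a random elimination order to solve Laplacian systems. Cao [4] studied a different way of erasing loops along nested vertex sets.

The new ingredients are the move `Refresh`, with the identity behind it (Lemma 7), and the use of planted edges to cancel the bias of the starting permutation.

## 3. Proofs of Theorems

We begin with the estimate that controls the length of every walk. We then analyze `Refresh` and `CorrectedSuccessor` and combine them.

For a doubly stochastic matrix $A$, let $p(\omega)$ be the product of the transition probabilities along a walk $\omega$. Every state is recurrent for both $A$ and $A^T$, since the uniform distribution is stationary. We never need irreducibility.

**Lemma 6** *Let $V$ be a nonempty set of states. Start the $A$-walk at $a\in V$ and stop it when it first returns to $V$. Let $g_a(x)$ be the expected number of steps that it takes from $x$, and let $B(a,b)$ be the probability that it stops at $b$. Then $\sum_{a\in V}g_a(x)\le1$ for every $x$, and $B$ is doubly stochastic.*

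**Proof:** The sum $\sum_a g_a(x)$ is the total weight of the walks, possibly of length zero, that go from $V$ to $x$ and are in $V$ only at time 0. Read backwards, these are the trajectories of the $A^T$-walk from $x$, stopped when it is first in $V$. Their total weight is therefore at most 1.

The rows of $B$ sum to 1 by recurrence. Reversing walks again, $\sum_aB(a,b)$ is the probability that the $A^T$-walk from $b$ returns to $V$, which is also 1. □

Write $\hat\omega$ for `Erase`$(\omega)$. If $\omega$ is a passage from $a$ to $b$, then $\hat\omega$ is a walk from $a$ to $b$ with at least one step, and its interior vertices are distinct interior vertices of $\omega$. To see this, use induction on the length. The pieces $\alpha$ and $\beta$ in `Erase` are shorter open passages, whose level is the rank of $w$. The vertex $x$ used by `Join` is interior to $\omega$, so it is not $b$. By the choice of $x$, no vertex of $\hat\alpha$ strictly between $a$ and $x$ lies on $\hat\beta$.

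Thus $\hat\omega$ is a self-avoiding path when $\omega$ is open, and a simple cycle when $\omega$ is closed. In both branches of `Refresh`, $C$ is a closed walk that leaves each row at most twice.

Let $\langle\omega\rangle$ be the matrix that counts the steps of $\omega$ from each row to each row. By construction,

$$\langle\hat\alpha\rangle+\langle\hat\beta\rangle=\langle\texttt{Join}(\hat\alpha,\hat\beta)\rangle+\langle\texttt{Cut}(\hat\alpha,\hat\beta)\rangle. \tag{2}$$

**Lemma 7** *With probability 1,* `Refresh` *finishes constructing $C$. Before the extra self-loops are added, $E\langle C\rangle=A/n$.*

**Proof:** First fix the ranking and a level $k$. For $w\in V_k$, consider three sets of passages of level $k$:

- $\mathcal L_w$, the closed passages at $w$;
- $\mathcal I_w$, the open passages that end at $w$;
- $\mathcal O_w$, the open passages that start at $w$.

Let $1-d_w$ be the total weight of $\mathcal L_w$. By Lemma 6, each of $\mathcal I_w$ and $\mathcal O_w$ has total weight $d_w$. In particular, the `repeat` loop can be entered at $w$ only if $d_w>0$, so it ends with probability 1. It returns $\beta\in\mathcal O_w$ with probability $p(\beta)/d_w$.

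Define

$$K_k(w)=\sum_{\lambda\in\mathcal L_w}p(\lambda)\langle\hat\lambda\rangle+\frac1{d_w}\sum_{\alpha\in\mathcal I_w}\sum_{\beta\in\mathcal O_w}p(\alpha)p(\beta)\langle\texttt{Cut}(\hat\alpha,\hat\beta)\rangle,$$

omitting the second term if $d_w=0$. Also define

$$F_k=\sum_{\omega\text{ of level }k}p(\omega)\langle\hat\omega\rangle .$$

These sums converge, because the passages of level $k$ have total weight $k$ and the count matrices have entries at most 2. Passages of level $n$ are single steps, so $F_n=A$. Put $F_0=0$.

Let $w_k$ be the row of rank $k$. We claim that

$$F_k-F_{k-1}=K_k(w_k). \tag{3}$$

For $k=1$ every passage is closed, and the claim is immediate. Let $k\ge2$ and $w=w_k$. The passages of level $k-1$ that avoid $w$ are exactly the passages of level $k$ with neither end at $w$. They contribute equally to $F_k$ and $F_{k-1}$.

A passage of level $k-1$ that visits $w$ factors uniquely as $\alpha\lambda_1\cdots\lambda_j\beta$, with $j\ge0$, $\alpha\in\mathcal I_w$, $\lambda_i\in\mathcal L_w$, and $\beta\in\mathcal O_w$. Every such product occurs. If $d_w=0$, these passages have no weight and (3) follows.

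Suppose that $d_w>0$. The interior vertex of smallest rank in such a passage is $w$, so its erasure is `Join`$(\hat\alpha,\hat\beta)$, whatever the $\lambda_i$ are. Summing over the $\lambda_i$ gives a factor $\sum_j(1-d_w)^j=1/d_w$. By (2), these passages contribute

$$\sum_{\alpha\in\mathcal I_w}p(\alpha)\langle\hat\alpha\rangle+\sum_{\beta\in\mathcal O_w}p(\beta)\langle\hat\beta\rangle-\frac1{d_w}\sum_{\alpha,\beta}p(\alpha)p(\beta)\langle\texttt{Cut}(\hat\alpha,\hat\beta)\rangle$$

to $F_{k-1}$. The first two sums cancel the contributions of $\mathcal I_w$ and $\mathcal O_w$ to $F_k$. What is left of $F_k-F_{k-1}$ is $K_k(w)$, which proves (3).

Now let the ranking and the starting row $a$ be random. The level $k$ is uniform on $\{1,\dots,n\}$ and independent of the ranking. Let $\mathcal F$ record $k$, the set $V_k$, and the ranks of the rows outside $V_k$. Since `Erase` compares only the ranks of interior vertices, $\mathcal F$ determines $K_k(w)$ for every $w\in V_k$.

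Given $\mathcal F$, the row $a=w_k$ is uniform on $V_k$. Hence each passage $\alpha$ of level $k$ is the first walk of `Refresh` with probability $p(\alpha)/k$. Grouping these passages by their last vertex gives

$$E[\langle C\rangle\mid\mathcal F]=\frac1k\sum_{w\in V_k}K_k(w)=E[K_k(w_k)\mid\mathcal F].$$

Taking expectations and using (3),

$$E\langle C\rangle=\frac1n\sum_{k=1}^nE[F_k-F_{k-1}]=\frac An. \qquad\square$$

**Proof of Theorem 2:** Let $D$ be the diagonal matrix of outdegrees of $C$ before the extra self-loops are added. Lemma 7 gives $ED=I/n$. The matrix $\langle C\rangle+2I-D$ has nonnegative integer entries, and all its row and column sums are 2. It describes a 2-regular bipartite multigraph, and taking alternate edges around each cycle splits it into two permutations. Therefore

$$E\theta=\tfrac12E[\langle C\rangle+2I-D]=I+\frac{A-I}{2n}.$$

The output has matrix $\theta\sigma$, and $A\sigma=R$. This gives the stated mean.

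To count the steps taken from a row $x$, condition on $\mathcal F$ and apply Lemma 6 with $V=V_k$. The walk $\alpha$ takes $\frac1k\sum_ag_a(x)\le1/k$ such steps on average. The `repeat` loop is entered at $w$ with probability $d_w/k$, and by Wald's identity it then takes $g_w(x)/d_w$ such steps on average. The factors $d_w$ cancel, so the loop also contributes at most $1/k$. Averaging $2/k$ over $k$ gives $2H/n$. This proves the assertions about the mean and the number of calls.

It remains to do the other work in time linear in the number of steps walked. Ranks are assigned to rows only when they are first visited, by a partial Fisher–Yates shuffle. Computing `Cut`, splitting $C$, and updating $\sigma$ and $\sigma^{-1}$ involve only visited rows and take linear time. Only `Erase` needs care.

The recursive calls of `Erase` form a binary tree whose leaves are steps of $\omega$, in time order. Range-minimum and lowest-common-ancestor queries take constant time after linear preprocessing [2]. Using leftmost and rightmost range minima of the ranks, we build this tree in linear time.

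Call a leaf *live* until some `Join` deletes it. Keep the live leaves in a doubly linked list, and keep for each row a doubly linked list of the live steps that leave it, all in time order. Whenever two steps become neighbors in a row's list, initially or after a deletion, file the pair at their lowest common ancestor.

Process the internal nodes from the bottom up. When a node is reached, the live steps below its two children form $\hat\alpha$ and $\hat\beta$, and neither path leaves any row twice. So the rows left by both paths correspond exactly to the pairs filed at this node whose members are both live. If there is no such pair, then $x=w$ and nothing is deleted. Otherwise take the pair whose first member is earliest, and delete the live steps from that member up to, but not including, its partner. This carries out `Join`.

Each step is deleted at most once, each deletion creates at most one pair, and each pair is examined at most once. The total work is linear. □

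We turn to `CorrectedSuccessor`. In a strongly connected weighted digraph, the weight of a subgraph is the product of its edge weights. Let $Z_r$ be the total weight of the spanning trees directed toward $r$. We use two facts from [19].

1. The loop-erased walk from a vertex $y$ to $r$ has the law of the path from $y$ to $r$ in a tree directed toward $r$, chosen with probability proportional to its weight. This follows from Theorem 1 of [19] by starting the first walk at $y$.
2. If the graph is Eulerian, then $Z_r$ does not depend on $r$. This is the Eulerian case of the Markov chain tree theorem, recalled in §1 of [19].

Both facts allow parallel edges, since these can be merged and their labels then chosen independently in proportion to weight.

**Lemma 8** *Let $\gamma$ be a simple cycle of $G_M$. The number*

$$c_M(\gamma)=P(e)\Pr[\texttt{Cycle}(M,e)=\gamma]$$

*is the same for every edge $e$ of $\gamma$.*

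**Proof:** Work in the component of $G_M$ that contains $\gamma$. It is Eulerian, and hence strongly connected. Let $U(\gamma)$ be the total weight of its spanning subgraphs in which every outdegree is 1 and the only cycle is $\gamma$.

Let $r$ be the tail of $e$. Deleting $e$ is a bijection from these subgraphs to the trees directed toward $r$ in which the path from the head of $e$ to $r$ is $\gamma-e$. By the first fact, $P(e)\Pr[\texttt{Cycle}(M,e)=\gamma]=U(\gamma)/Z_r$. By the second, this does not depend on $e$. □

**Proof of Theorem 3:** Suppose that $M$ has $k$ free rows and $\gamma$ is a simple cycle through $*$. Applying Lemma 8 to the edge of $\gamma$ that leaves $*$ shows that `Augment`$(M)$ uses $\gamma$ with probability $c_M(\gamma)/k$.

Fix $(u,v)$ with $P(u,v)>0$. Let $M_k$ be the matching held by `RoughPermutation` when $k$ rows are free. Let $s(M)$ be the probability that completing $M$ by repeated calls to `Augment` uses no cycle with an edge of row $u$.

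In each run of `RoughPermutation` there is a last cycle that has an edge of row $u$. The output matches $u$ to $v$ exactly when that edge is $(u,v)$. With $\gamma$ ranging over the simple cycles of $G_{M_k}$ that contain both $*$ and the edge $(u,v)$, we get

$$\begin{aligned}
Q(u,v)&=\sum_{k=1}^nE\sum_\gamma\frac{c_{M_k}(\gamma)}k\,s(M_k\oplus\gamma)\\
&=P(u,v)\sum_{k=1}^n\frac1k\,E\sum_\gamma\Pr[\texttt{Cycle}(M_k,(u,v))=\gamma\mid M_k]\;s(M_k\oplus\gamma)\\
&=P(u,v)\,H\,\Pr[\texttt{Audit}(u,v)\text{ is true}].
\end{aligned}$$

The second line is Lemma 8 applied to the edge $(u,v)$. If $P(u,v)=0$, then $Q(u,v)=0$ as well.

Since $\varepsilon H<1$, the call to `Chance` is legitimate. One round of `CorrectedSuccessor`$(u)$ therefore returns $v$ with probability $P(u,v)-\varepsilon Q(u,v)$, which is thus nonnegative. Both $P$ and $Q$ are doubly stochastic, so $R$ is too, and a round returns some column with probability $1-\varepsilon$. The rounds are independent, so the output has law $R(u,\cdot)$.

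For the cost, note that the rows queried by a walk on $G_M$ form a Markov chain with transition matrix

$$A_M(y,z)=\begin{cases}P(y,M(z))&\text{if $z$ is matched,}\\[2pt] \frac1k\sum_{v'\text{ free}}P(y,v')&\text{if $z$ is free.}\end{cases}$$

This matrix is doubly stochastic. Apply Lemma 6 with $V$ the set of free rows. For every $M$ with $k$ free rows, `Augment`$(M)$ queries each row at most $1/k$ times on average. So `RoughPermutation` queries each row at most $H$ times on average, and the same bound holds for all the calls to `Augment` in one audit.

In an audit the column $v$ has law $P(u,\cdot)$ and is independent of the matching $M$ in which it is planted. The draw of $v$, followed by the walk in `Cycle`$(M,(u,v))$, is thus an $A_M$-walk from $u$ stopped on its return to a set $V$. Here $V=\{u\}$ if $u$ is matched, and $V$ is the set of free rows otherwise. By Lemma 6 this walk queries each row at most once on average.

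One round therefore calls `RandomSuccessor`$(x)$ at most $\mathbf 1_{x=u}+\varepsilon H(H+1)$ times on average. The mean number of rounds is $1/(1-\varepsilon)$, and Wald's identity completes the proof. □

**Proof of Theorem 1:** Each call to `CorrectedSuccessor` uses fresh randomness, so by Theorem 3 it supplies independent samples from the rows of the fixed doubly stochastic matrix $R$. Applying Theorem 2 $t$ times gives

$$E\sigma=\varepsilon Q+(1-\varepsilon)R=P.$$

Whether a call to `CorrectedSuccessor` is made, and at which row, is decided before that call draws any randomness. So the cost bounds of Theorems 2 and 3 may be multiplied and summed over rows. Including `RoughPermutation`, the expected number of calls to `RandomSuccessor`$(x)$ is at most

$$H+t\cdot\frac{2H}n\cdot\frac{1+n\varepsilon H(H+1)}{1-\varepsilon}=(8+o(1))\ln^2n .$$

In particular the algorithm halts with probability 1.

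The work inside the calls to `Refresh` has expectation $O(t\log n)$. Ordinary loop erasure takes linear time, so `RoughPermutation` and each audit take time proportional to $n$ plus the number of calls that they make. The expected number of audits is at most $2Ht\cdot\varepsilon H/(1-\varepsilon)=O(1)$. The expected running time is thus $O(n\log^2n)$. □

**Proof of Theorem 4:** Run the algorithm on the uniform matrix. Suppose that with positive probability it outputs a permutation with $\sigma(u)=v$, although `RandomSuccessor`$(u)$ never returned $v$. Then some finite transcript of this kind has positive probability.

Let $P'$ have entry 0 at $(u,v)$, entries $1/(n-1)$ in the rest of row $u$ and column $v$, and entries $(n-2)/(n-1)^2$ elsewhere. This matrix is doubly stochastic, and its other entries all lie strictly between 0 and 1. The same transcript has positive probability under $P'$, which contradicts $\Pr[\sigma(u)=v]=P'(u,v)=0$.

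So the algorithm must see every entry that it outputs, and hence every column. On the uniform matrix the answers are independent uniform columns, whichever rows are queried. Collecting all of them takes $nH$ calls on average.

With coins, the same argument shows that each of the $n$ output entries must have come up heads. Each flip is heads with probability $1/n$, so the expected number of flips is at least $n^2$. □

**Proof of Theorem 5:** For (a), let `RandomSuccessor`$(u)$ return a uniformly random neighbor of $u$, and apply Theorem 1.

For (b), let $b_z$ be the net outflow of $x$ at vertex $z$ plus the number of edges entering $z$. Then

$$b_z=\sum_{e\text{ leaving }z}x_e+\sum_{e\text{ entering }z}(1-x_e). \tag{4}$$

The $b_z$ are known nonnegative integers with sum $m$. Form an $m\times m$ matrix with one row for each edge and $b_z$ columns for each vertex $z$. To sample row $e$, flip its coin. On heads return a uniformly random column of the tail of $e$, and on tails a uniformly random column of the head of $e$. By (4), a vertex with no columns is chosen with probability 0, and the matrix is doubly stochastic.

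Apply Theorem 1, and set $f_e=1$ when row $e$ receives a column of its tail. Then $Ef_e=x_e$. Each column is used exactly once, so (4) holds with $f$ in place of $x$. Hence $f$ has the required net outflows.

For (c), discard isolated vertices and take two copies of the graph, using the same coins for both. Join each vertex $z$ to its copy by an edge of bias $1-\sum_{e\ni z}x_e$. The result is a bipartite graph with at most $4m$ edges, whose biases sum to 1 at every vertex. Direct its edges from one side to the other, apply (b), and keep the chosen edges of the first copy.

To flip the coins on the new edges we use a theorem of Huber [9]: given known $c>1$ and $\eta>0$, and a coin of unknown bias $q$ with $cq\le1-\eta$, one can flip a coin of bias $cq$ using $O(c/\eta)$ flips on average. Take $c=\deg z$, let the $q$-coin flip a uniformly random edge at $z$, and complement the result. (If $\deg z=1$, one flip suffices.) Each flip of the new coin then costs $O(1/\eta)$ expected flips of each original coin at $z$. □

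## Note

A factor of $\log n$ separates Theorems 1 and 4, and we do not know which is closer to the truth. All running time bounds here are for the expectation. By a result of [14] on subsets of fixed size, a factory that works on the boundary cannot in general have exponential tails. We also make no claim about correlations between different entries of the output.
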